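# The Critical Sampling Budget of Estimation-Aware AoII Thresholds for CTMC Information Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much is lost when the thresholds that control the age of incorrect information (AoII) ignore the current state of the source. The source is an irreducible continuous-time Markov chain (CTMC) with at most $N$ states, whose holding rates are at most $\kappa$ times the service rate of an exponential channel. We give the estimation-aware transmission (EAT) policy $\beta$ times the sampling budget of the estimation- and state-aware transmission (ESAT) policy, and allow time-sharing in both classes. For $N\ge7$, the worst-case ratio of their optimum mean AoII values is finite if and only if $\beta>1+\kappa$. For $\beta=(1+\kappa)(1+\epsilon)$ and fixed $\kappa$, the ratio is
$$(1+o(1))\,\frac{N}{8\epsilon}\,\max\Big\{\frac1{(1+\kappa)^2},\frac12\Big\}$$
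as $N\to\infty$ and $\epsilon\to0$. The lower bounds use reversible sources, and the upper bound holds for all sources. For the single-threshold (ST) policy, no budget factor gives a finite ratio, even with four states.

## 1 Introduction

A sensor observes an irreducible continuous-time Markov chain (CTMC) $X(t)$ with $N$ states and reports it over a channel with exponential service times of rate $\mu$. The monitor's estimate $\hat X(t)$ is the last value received. A packet is dropped as soon as the source leaves the state that it carries. Performance is measured by the mean *age of incorrect information* (AoII) [2], and the rate of transmission attempts is limited by a budget $b$.

Cosandal, Akar and Ulukus [1] study three threshold families for this system. The *estimation- and state-aware transmission* (ESAT) policy, which they show to be optimum, has a threshold for each pair of estimate and source state. The *estimation-aware transmission* (EAT) policy has one threshold per estimate, and the *single-threshold* (ST) policy has one in total. EAT is optimum for binary sources. On the ternary example of [1], it is nearly as good as ESAT when the channel is fast. No guarantee is given there for general sources.

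We determine how much extra budget EAT needs before any such guarantee is possible, and what the best guarantee is just above that point. Suppose that all holding rates are at most $\kappa\mu$. ESAT can wait for a slow state and deliver it in about one attempt, whereas EAT may need $1+\kappa$ attempts per delivery. EAT also cannot choose which value it delivers. It sometimes delivers a rarely visited state, and must then either keep a poor estimate or pay for another delivery. The first effect sets the critical budget, and the second sets the rate of blow-up near it.

Our contributions are the following. Time-sharing is allowed in each class, and EAT and ST receive $\beta$ times the budget of ESAT.

- For every $\kappa>0$ and $N\ge7$, the worst-case ratio between the mean AoII of EAT and that of ESAT is finite exactly when $\beta>1+\kappa$.
- For $\beta=(1+\kappa)(1+\epsilon)$ and fixed $\kappa$, the ratio is asymptotic to $c_\kappa N/(8\epsilon)$ as $N\to\infty$ and $\epsilon\to0$, where
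$$c_\kappa=\max\{(1+\kappa)^{-2},\,1/2\}.$$
Our extremal sources change form at $\kappa=\sqrt2-1$.
- With equal budgets, the ratio is unbounded for ternary sources, however fast the channel is.
- The ratio for ST is unbounded on four-state sources for every $\kappa$ and $\beta$.

Section 2 reviews related work, and Sections 3 and 4 give preliminaries and the model. Section 5 constructs the hard sources, and Section 6 proves the matching upper bound. Section 7 concludes. The lemmas are proved in the appendices.

## 2 Related Work

AoII was introduced in [2]. The semi-Markov formulation of EAT for CTMC sources appears in [3] and is extended to ESAT in [1]. We use the model of [1] and its decomposition of time into cycles between synchronization points.

Estimate-dependent thresholds were later studied in discrete time [4], [5]. In [5], they are adopted because they usually perform close to the optimum, and a mixture policy is used to meet the budget. For hybrid ARQ, [6] compares single and multiple thresholds numerically. For a related metric, [7] shows that identical thresholds suffice for symmetric sources with equally important states. These works give algorithms, experiments, and optimality in special cases. They do not give a worst-case trade-off between budget and AoII for the simplified classes.

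Several of our tools are classical. Giving a restricted policy more resources than its benchmark goes back to [8], and our timeouts resemble rent-or-buy rules [9]. Lemma 2 is the standard occupation-measure argument [10]. The cost of holding a randomly sampled state is a mean hitting time of a random target, the quantity behind Kemeny's constant [11].

## 3 Preliminaries

### 3.1 Notation

We write $x^+=\max(x,0)$, and $\mathrm{Exp}(\gamma)$ for the exponential law of rate $\gamma$. The *rate* of an event is its expected number of occurrences per unit time in the long run. Where needed, limits are taken along a sequence of horizons on which all rates converge.

### 3.2 Moments of Hitting Times

Let $\Theta$ be a hitting time of a Markov process, with $\mathbb E_x\Theta\le m$ for every initial state $x$. The identity $\Theta^k=k\int_0^\Theta(\Theta-t)^{k-1}dt$ and the Markov property give
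$$\mathbb E_x\Theta^3\le 6m^2\,\mathbb E_x\Theta.\tag{1}$$
This is a case of Kac's moment formula [12].

## 4 System Model

The source has at least two states, transition rates $q_{ij}$, and holding rates $\sigma_i\le\bar\sigma:=\kappa\mu$. We represent the channel by an independent Poisson process of *ticks* with rate $\mu$. A packet carries the current state. It is delivered at the next tick, unless the source jumps first and preempts it. Feedback is instantaneous, and
$$\mathrm{AoII}(t)=t-\sup\{s\le t:X(s)=\hat X(s)\}.$$

An ESAT policy has thresholds $\tau_{ji}\in[0,\infty]$. It keeps a packet in service whenever $\hat X(t)=j$, $X(t)=i\ne j$ and $\mathrm{AoII}(t)\ge\tau_{ji}$. EAT is the case $\tau_{ji}=\tau_j$, and ST is the case $\tau_{ji}=\tau$.

A *synchronization point* is a time at which $X$ and $\hat X$ become equal. The interval from a synchronization point with value $j$ to the next one is a *cycle-$j$*. Each policy starts in a recurrent class of the chain embedded at these points.

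Let $A$ be the mean AoII of a policy, $R$ its rate of attempts, $S_i$ its rate of deliveries of state $i$, and $S=\sum_iS_i$. An attempt in state $i$ succeeds with probability $\mu/(\mu+\sigma_i)$. Its expected AoII area is at least $(\mu+\sigma_i)^{-2}$. Therefore,
$$\frac R{1+\kappa}=\sum_iw_iS_i,\qquad w_i:=\frac{1+\sigma_i/\mu}{1+\kappa}\le1,\qquad A\ge\frac S{(1+\kappa)\mu^2}.\tag{2}$$

Time-sharing among finitely many policies averages their pairs $(A,R)$. Let $A_{\rm ESAT}(b)$, $A_{\rm EAT}(b)$ and $A_{\rm ST}(b)$ be the infima of $A$ subject to $R\le b$ in the three classes, with time-sharing.

**Definition 1.** The worst-case ratio of EAT is
$$\Gamma(N,\kappa,\beta)=\sup\frac{A_{\rm EAT}(\beta b)}{A_{\rm ESAT}(b)},$$
where the supremum is over all $b,\mu>0$ and all irreducible sources with at most $N$ states and $\max_i\sigma_i\le\kappa\mu$.

The ratio is nondecreasing in $N$ and nonincreasing in $\beta$. Our proofs do not use the optimality of ESAT among all policies.

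## 5 Lower Bounds for the Simplified Policies

### 5.1 Two-Block Sources

A *two-block source* is built from two irreducible reversible chains on disjoint sets of states, called blocks. At the points of a Poisson process of rate $\delta$, the source *switches* to a state drawn from the stationary law of the other block. The resulting CTMC is reversible.

Let $\pi_j$ be the stationary probability of $j$ in its own block. Let $\alpha_j$ be the mean hitting time of $j$ in that block from stationarity. This is also the stationary mean time since the last visit to $j$. For a given policy, let $x_j$ be the fraction of time in which the estimate is $j$ and the source is in the block of $j$. Put $z=1-\sum_jx_j$.

**Lemma 1.** *Fix the two blocks and $\mu$, and let $\delta\to0$.*

*(a) Choose states $h_1,h_2$, one in each block. The ESAT policy that transmits immediately in these states, and never elsewhere, has*
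$$R\le\delta\big(1+\max(\sigma_{h_1},\sigma_{h_2})/\mu\big),\qquad A\le(\alpha_{h_1}+\alpha_{h_2})/2+o(1).$$

*(b) Time-shared EAT policies with $A=O(1)$ and $R=O(\delta)$ satisfy $z=o(1)$ and*
$$A\ge\sum_jx_j\alpha_j-o(1).$$
*Deliveries of $j$ have rate at least $\delta(\pi_j/2-o(1))$. For any set $C$ within one block, deliveries that move the estimate from outside $C$ into $C$ have rate at least $\delta(\sum_{j\in C}x_j-o(1))$.*

The proof is in Appendix A.

### 5.2 Estimation-Aware Transmission (EAT) Policy

Fix $k\ge1$ and $0<M\le1/2$. Let $n$ be large and $\mu=n^3$. A *fast pair* consists of two states that jump to each other at rate $\kappa\mu-n^2$. A jump into a pair selects one of its states uniformly.

Each block has a *core*, made of a *hub* state and a fast pair. Block 1 also has $k$ *decoys*. Either all decoys are single states, and we put $w=1/(1+\kappa)$, or all are fast pairs, and we put $w=1$. The remaining rates are as follows.

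| From | To | Total rate |
|---|---|---|
| state of a core pair | its hub | $n$ |
| hub | its core pair | $n^2$ |
| state of the core pair of block 1 | each decoy | $\dfrac{M(1+1/n)}{k(1-M)}$ |
| decoy state | core pair of block 1 | $1$ |

Both blocks are reversible, and each decoy has mass $M/k$ in block 1. The total rate from the core pair to the decoys is at most 2. For large $n$ and $\delta\le1$, all holding rates are at most $\kappa\mu$.

The mean hitting time of a hub from its core pair is at most $3/n$. The two hubs thus have $\alpha_{h_1}\le M+3/n$ and $\alpha_{h_2}\le1/n$. By Lemma 1(a),
$$A_{\rm ESAT}(b)\le M/2+2/n+o(1)\qquad\text{for }b=\delta(1+2/n).\tag{3}$$

A stay in a given decoy has mean 1, so the time between stays has mean $k/M-1$. This is also the mean hitting time of the decoy from the core pair. Every path to the decoy passes through that pair. Hence each decoy state $j$ has
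$$\alpha_j\ge\frac kM\Big(1-\frac Mk\Big)^2.\tag{4}$$

Next we show that EAT rarely enters a core through its hub $h$. Fix an estimate $j$ outside this core. Let $u(t)$ and $v(t)$ be the probabilities that, $t$ time units after leaving $j$, the source has not returned to $j$ and is in the hub or in the core pair, respectively. The hub can be entered from outside the core only by a switch. Thus $u(0)\le v(0)/n$, and
$$u'=-(n^2+\delta)u+nv+\pi_hI(t),\qquad v'\ge-(n+2+\delta)v+n\pi_hI(t),$$
where $I(t)\ge0$ is the inflow due to switches. For $n\ge4$, these relations give
$$(u-2v/n)'\le-(n^2+\delta)(u-2v/n),$$
so $u\le2v/n$ at all times.

With threshold $\tau_j$, the hub is delivered with probability $\int_{\tau_j}^\infty\mu e^{-\mu(t-\tau_j)}u(t)\,dt$. The same formula with $v$ applies to the pair. Hence at most a fraction $2/n$ of the deliveries that enter a core carry its hub.

**Theorem 1.** *For $\kappa>0$, $N\ge7$ and $0<\epsilon\le1/(8(1+\kappa))$,*
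$$\Gamma\big(N,\kappa,(1+\kappa)(1+\epsilon)\big)\ge\max\Big\{\frac{c_\kappa(N-9)}{8\epsilon},\ \frac1{32(1+\kappa)^2\epsilon}\Big\}.$$
*The bound holds even if only reversible sources are admitted.*

**Proof:** Take $M=4\epsilon/w\le1/2$ and $b$ as in (3). Consider time-shared EAT policies with $R\le(1+\kappa)(1+\epsilon)b$. We may assume that their mean AoII stays bounded as $\delta\to0$, since otherwise there is nothing to prove.

Let $x$ be the sum of $x_j$ over the decoy states. States in fast pairs have $w_i\ge1-1/n$, and all states have $w_i\ge1/(1+\kappa)$. Count the deliveries that enter a core and the deliveries of decoy states. By (2) and Lemma 1(b),
$$(1+\epsilon)(1+2/n)\ge(1-3/n)\big(1-x+wM/2\big)-o(1).$$
Since $wM/2=2\epsilon$, this gives $x\ge\epsilon-O(1/n)-o(1)$.

Let $\delta\to0$ and then $n\to\infty$. Lemma 1(b), (3) and (4) yield
$$\Gamma\ge\frac{\epsilon\,(k/M)(1-M/k)^2}{M/2}=\frac{w^2k}{8\epsilon}\Big(1-\frac Mk\Big)^2\ge\frac{w^2}{8\epsilon}\max\Big\{k-1,\frac k4\Big\}.$$
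The cores use six states. Take $k=N-6$ single decoys or, when $N\ge8$, take $k=\lfloor(N-6)/2\rfloor$ paired decoys. ∎

**Remark 1.** With equal budgets, three states suffice. Let block 2 be a single state. Let block 1 consist of $h$ and $j$, with $\pi_j=M$ and $q_{jh}=1$. Then $\alpha_h=M$ and $\alpha_j=(1-M)^2/M$.

ESAT achieves $A\le M/2+o(1)$ with $b=\delta(1+O(1/\mu))$. For EAT, Lemma 1(b) gives $R\ge\delta(1-x_j+M/2-o(1))$. The same budget thus forces $x_j\ge M/2-O(1/\mu)-o(1)$. As $\delta\to0$ and then $\mu\to\infty$, the limiting ratio is at least $(1-M)^2/M$. Letting $M\to0$ shows that $\Gamma(3,\kappa,1)=\infty$ for every $\kappa>0$.

### 5.3 Single Threshold (ST) Policy

A common threshold favors estimates whose out-of-sync periods have light tails. Such estimates need not have a small mean AoII.

**Theorem 2.** *For all $\kappa,\beta>0$, the ratio $A_{\rm ST}(\beta b)/A_{\rm ESAT}(b)$ is unbounded over $b,\mu>0$ and reversible four-state sources with $\max_i\sigma_i\le\kappa\mu$.*

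**Proof:** Let block 2 be a single state. Block 1 has states $0,1,2$, with
$$q_{10}=q_{20}=1,\qquad q_{01}=1/y,\qquad q_{02}=y,$$
where $y$ is small. Then $\pi_0\sim y$, $\pi_2\sim y^2$ and $\alpha_0=1-\pi_0$. The mean hitting time of 1 from 0 is $y+y^2$, so $\alpha_1=O(y^2)$.

Fix $\mu$ large enough for the condition on holding rates. By Lemma 1(a), $A_{\rm ESAT}(b)\le O(y^2)+o(1)$ for $b=(1+\kappa)\delta$.

In a time-shared policy with $R\le\beta b$, at least half of the weight is on policies with $R\le2\beta b$. It therefore suffices to consider one threshold $\tau$ with $R=O(\delta)$ and $A=O(1)$. We claim that $x_0\ge\pi_0/2-o(1)$. Suppose that $x_0<1/4$, since otherwise the claim holds. Then $x_j\ge1/8-o(1)$ for some $j\in\{1,2\}$.

From anywhere in block 1, the source is at $j$ one time unit later with probability bounded away from zero. A delivery occurs during that unit with probability $o(1)$. Hence cycles-$j$ have a rate bounded away from zero.

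The sub-generator of block 1 with $j$ removed is irreducible and has a diagonal entry $-1$. Its largest eigenvalue therefore exceeds $-1$. It follows that a cycle-$j$ ends in a delivery with probability at least $ce^{-\lambda\tau}$, where $c>0$ and $0<\lambda<1$ do not depend on $\delta$ for small $\delta$. Thus $e^{-\lambda\tau}=O(\delta)$, and so $e^{-\tau}=o(\delta)$.

Now consider the event that the estimate is 0 and the source is in block 1. It begins at rate at least $\delta(\pi_0/2-o(1))$. Switches end it at rate $\delta x_0$. Deliveries end it at rate at most $\sigma_0e^{-\tau}+\delta z=o(\delta)$, where the two terms cover out-of-sync periods without and with a switch. The claim follows.

Lemma 1(b) now gives $A\ge\pi_0\alpha_0/2-o(1)$. The limiting ratio is thus at least of order $1/y$. Let $y\to0$. ∎

## 6 A Matching Upper Bound for EAT

We construct a history-dependent policy that follows a given ESAT policy without choosing which states to deliver. We then replace it by an EAT policy. In this section and in Appendices C and D, all constants in $O(\cdot)$ are absolute.

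### 6.1 Lagrangian Formulation

**Definition 2.** A policy is *blind* if it uses one threshold in each out-of-sync period, chosen when the period begins. The choice may depend on private randomness and on the whole past, but not on the state to which the source is jumping.

For $\theta\ge0$, let $J(\theta)$ be the infimum of $A'+\theta R'/(1+\kappa)$ over the pairs $(A',R')$ of EAT policies.

**Lemma 2.** *The infimum $J(\theta)$ is attained by a deterministic EAT policy, and no blind policy has a smaller long-run cost.*

The proof is in Appendix B.

Fix an ESAT policy, called the *reference*, with values $A$, $R$ and $S>0$. Let $\eta_0$ be a sufficiently small absolute constant. Assume that the source has at most $N$ states and that
$$0<\eta\le\eta_0,\qquad N\ge\eta^{-4},\qquad\theta\ge\theta_0:=(1+\kappa)^2\eta^{-16}NA/S.$$
We will prove
$$J(\theta)\le\theta S+(1+O(\eta))\sqrt{c_\kappa N\theta AS/2}.\tag{5}$$

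Rescale time so that $\theta=1$, and define
$$\xi=\sqrt{NA/S}\le\frac{\eta^8}{1+\kappa},\qquad\gamma^{-2}=\eta\xi,\qquad g^2=\frac\xi{\eta N}.$$
These choices, together with (2), give
$$\gamma g\le\eta,\qquad A/g^2=\eta\xi S,\qquad\gamma\le\mu.\tag{6}$$

### 6.2 Spells of the Reference Policy

The sensor simulates the reference on the true source, using an independent channel. Each out-of-sync period of the reference receives an independent *cap* $U$, with $\mathbb P(U\le t)=t^2/g^2$ on $[0,g]$.

A *spell* starts at a synchronization point of the reference. It ends when the reference delivers a packet or its AoII reaches the cap. The next spell starts at the first synchronization point at or after that time. The estimate of the reference during a spell is the *hub* of the spell.

A spell with hub $h$ consists of i.i.d. cycles, up to the first *terminal* cycle, which ends the spell. We use the following quantities, and add the subscript $h$ when needed.

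- $T<g$ is the length of the out-of-sync part of a cycle, stopped at the cap.
- $d=1/\sigma_h+\mathbb ET$ is the mean cycle length, and $\omega$ is the probability that a cycle is terminal.
- $\zeta$ is the length of the spell, and $\ell=\mathbb E\zeta=d/\omega$.
- $a=\mathbb ET^2/(2\omega)$ is the expected AoII area of the reference in the spell.
- For $i\ne h$, $L_i$ is the time that a cycle spends in $i$, and $p_i=\mathbb P(L_i>0)$.
- $r_i$ is the mean time from the start of the spell until the source visits $i$ or the spell ends.

Wald's identity gives $r_i\le\min(\ell,d/p_i)$, and $r_h=0$. Put
$$f_i=r_i(\ell+g),\qquad v_i=\big(f_i(r_i+g)^2\big)^{1/6},\qquad u_i=v_i+2/\gamma.$$
The number $f_i$ measures the cost of keeping estimate $i$ for the rest of the spell, and $u_i$ will be the timeout for that estimate.

An out-of-sync period of uncapped length $t$ reaches its cap with probability $\min(1,t^2/g^2)$. Hence $\mathbb ET^2\le g^2\omega$, and caps are reached at rate at most $2A/g^2=2\eta\xi S$. Let $\nu_h$ be the rate of spells with hub $h$, and let $\nu=\sum_h\nu_h$. Then
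$$Na_h\le\frac\xi{2\eta},\qquad\nu\le S+2\eta\xi S,\qquad\sum_h\nu_ha_h\le A.\tag{7}$$

Call $h$ *long* if $\ell_h\ge\eta^{-2}$. For a long hub, define the set of frequently visited states
$$K_h=\{i\ne h:p_{hi}\ge\omega_h/\eta^2\}.$$
For other hubs, put $K_h=\emptyset$.

### 6.3 The Search-and-Hold Policy

At every time, the policy is in either a search or a hold.

A *search* first idles for time $g$. With probability $1-\gamma/\mu$, it idles for a further $\mathrm{Exp}(\gamma)$ time. It then transmits whenever it is out of sync, until the next tick. The sensor simulates ticks while no packet is in service.

The final tick of a search is a *sample*. At a sample the estimate equals the source state, which we call the *value* of the sample. Multiplying Laplace transforms shows that the search lengths $W$ are i.i.d. with law $g+\mathrm{Exp}(\gamma)$. They are independent of the source and the reference.

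If a sample has value $i$, lies in a spell with hub $h$, and satisfies $f_{hi}\le1$, then a *hold* for that spell begins. After any other sample, a new search begins. A hold makes no transmissions. It ends at the first of two events.

1. The policy's own AoII reaches $u_{hi}$. A search then begins.
2. The policy is in sync at or after the end of the spell. If this time lies in a spell with hub $h'$, and $f_{h'i}\le f_0:=\xi/\eta^3$, a hold for that spell begins. We then call that spell *inherited*. Otherwise, a search begins.

The policy is blind. When an out-of-sync period begins, the time at which transmission would start is already determined by the past and the random idle time.

### 6.4 Cost of the Policy

We charge each sample of value $i$ the amount $w_i+\mathbb EW^2=w_i+O(\eta\xi)$. We charge each hold its AoII area up to the end of its spell, plus $u_i^2$.

These charges cover the long-run cost. Deliveries occur only at samples, so by (2) the terms $w_i$ cover all attempts. A hold accumulates area at most $u_i^2/2$ after its spell ends. A search that follows it accumulates at most $u_iW+W^2/2\le u_i^2/2+W^2$. Every other search starts in sync.

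Samples are at least $g$ apart. A reference out-of-sync period of uncapped length $t$ therefore contains, on average, at most
$$\min(1,t^2/g^2)(1+t/g)\le2t^2/g^2$$
samples that lie outside spells. By (6), these samples cost $O(\eta\xi S)$ per unit time.

All other charges belong to spells. Put $\mathcal E_h=\xi+Na_h/\xi$, and note that $\mathcal E_h\ge2\sqrt{Na_h}$.

**Lemma 3.** *Given the past at its start, a spell with hub $h$ has expected charge at most*
$$1+\sqrt{c_\kappa|K_h|a_h}+O(\eta\mathcal E_h)-\tfrac12\,\mathbb P(\text{the spell is inherited}).$$

**Lemma 4.** *Let $\nu_{\rm inh}$ be the rate of inherited spells. Let $\nu_{\rm o}$ be the rate at which a spell with some hub $h$ ends by a reference delivery of some $h'$ with $K_h\cap K_{h'}\ne\emptyset$. Then $\nu_{\rm o}\le4\nu_{\rm inh}$.*

The proofs are in Appendices C and D.

For consecutive hubs, $|K_h|+|K_{h'}|$ is at most $N$ if the two sets are disjoint, and at most $2N$ otherwise. Summing over consecutive spells, and treating separately those ended by a cap, gives
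$$2\sum_h\nu_h|K_h|\le N(\nu+2\eta\xi S+\nu_{\rm o}).$$
By Cauchy–Schwarz and (7),
$$\sum_h\nu_h\sqrt{c_\kappa|K_h|a_h}\le\xi S\sqrt{\frac{c_\kappa}2\Big(1+4\eta\xi+\frac{\nu_{\rm o}}S\Big)}\le\xi S\sqrt{\frac{c_\kappa}2}+O(\eta\xi S)+\xi\nu_{\rm o}.$$
Also $\sum_h\nu_h\mathcal E_h=O(\xi S)$. Lemmas 2 and 3 therefore yield
$$J(1)\le S+\xi S\sqrt{c_\kappa/2}+O(\eta\xi S)+\xi\nu_{\rm o}-\nu_{\rm inh}/2.$$
By Lemma 4, the last two terms have a nonpositive sum. Since $c_\kappa\ge1/2$, this proves (5).

We can now state the main result.

**Theorem 3.** *There are absolute constants $C,\eta_0>0$ such that, for all $\kappa,\epsilon>0$, $0<\eta\le\eta_0$ and $N\ge\eta^{-4}$,*
$$\Gamma\big(N,\kappa,(1+\kappa)(1+\epsilon)\big)\le\max\Big\{(1+C\eta)\frac{c_\kappa N}{8\epsilon},\ \frac{2(1+\kappa)^2N}{\eta^{16}}\Big\}.\tag{8}$$
*Consequently, for every fixed $\kappa>0$:*

*(a) If $N\ge7$, then $\Gamma(N,\kappa,\beta)<\infty$ if and only if $\beta>1+\kappa$.*

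*(b) As $N\to\infty$ and $\epsilon\to0$, at any relative speed,*
$$\Gamma\big(N,\kappa,(1+\kappa)(1+\epsilon)\big)=(1+o(1))\frac{c_\kappa N}{8\epsilon}.$$

**Proof:** A reference with $S=0$ never transmits, and EAT can match it. Suppose that $S>0$. The function $A_{\rm EAT}$ is finite, convex and nonincreasing on $[0,\infty)$. Lagrangian duality gives
$$A_{\rm EAT}\big((1+\kappa)(1+\epsilon)S\big)=\sup_{\theta\ge0}\big[J(\theta)-(1+\epsilon)\theta S\big].$$

For $\theta\ge\theta_0$, use (5) and the inequality $B\sqrt y-\epsilon y\le B^2/(4\epsilon)$ with $y=\theta S$. This bounds the bracket by $(1+O(\eta))c_\kappa NA/(8\epsilon)$. For $\theta<\theta_0$, the bracket is at most $J(\theta_0)\le2\theta_0S$. Since $S\le R$, we obtain (8) against each deterministic reference. Averaging extends it to time-shared references.

By monotonicity in $N$, (8) shows that $\Gamma$ is finite whenever $\beta>1+\kappa$. Letting $\epsilon\to0$ in Theorem 1, and using monotonicity in $\beta$, gives the converse in (a). For (b), combine Theorem 1 with (8) for a fixed $\eta$, and then let $\eta\to0$. ∎

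**Remark 2.** The critical factor is the same without time-sharing. For $\epsilon\le1$, apply (5) with $\eta=\eta_0$, enlarging $N$ if necessary. Choose $\theta$ so that $\sqrt{NA/(\theta S)}=\min\{\epsilon,\eta_0^8/(1+\kappa)\}$. The deterministic minimizer in Lemma 2 then has $R'\le(1+\kappa)(1+\epsilon)R$ and $A'\le C_\kappa NA/\epsilon^2$, where $C_\kappa$ depends only on $\kappa$.

## 7 Conclusions

For $N\ge7$, EAT has a finite worst-case AoII guarantee relative to ESAT exactly when its budget is larger by a factor above $1+\kappa$. With time-sharing, the best guarantee at $1+\epsilon$ times this critical budget is asymptotic to $c_\kappa N/(8\epsilon)$ for large $N$ and small $\epsilon$. ST has no finite guarantee at any budget factor. The hard sources have widely separated time scales, so these results are compatible with the good numerical performance reported in [1].

We have not determined the critical factor for $3\le N\le6$. We also do not know whether a single deterministic EAT policy always achieves the order $1/\epsilon$.

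## Appendices

### A Proof of Lemma 1

We work in stationarity, and view time-sharing as an initial random choice of policy.

(a) There is at most one delivery between consecutive switches, so (2) gives the bound on $R$.

The system is in sync at every tick that finds the source in $h_1$ or $h_2$. Let $G$ be the time since the last such tick. It has an exponential tail, uniformly in $\delta\le1$. If no switch has occurred since that tick, the AoII is the time since the last visit to the chosen state of the current block. This case contributes at most $(\alpha_{h_1}+\alpha_{h_2})/2$. The other case has probability $o(1)$ and AoII at most $G$, so it contributes $o(1)$.

(b) When the estimate is in the wrong block, the AoII is at least the time since the last switch. That time has density at most $\delta$. Hence $A\ge z^2/(2\delta)$, and $z=o(1)$.

Fix $t$. Suppose that at time 0 the estimate is $j$ and the source is in the block of $j$. Unless a switch or a delivery occurs in $(0,t]$, $\mathrm{AoII}(t)$ is at least the time since the block chain last visited $j$, truncated at $t$. The mean of this truncated time tends to $\alpha_j$ as $t\to\infty$, from every initial state. The exceptional event has probability at most $t(\delta+R)$. Letting $\delta\to0$ and then $t\to\infty$ proves the bound on $A$.

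Switches make the block of the estimate wrong at rate $\delta(1-z)$, and make it right at rate $\delta z$. Deliveries therefore correct it at rate $\delta(1-2z)$. These deliveries alternate between the two blocks.

After a switch that makes the block wrong, EAT starts transmitting at a time that does not depend on the path in the new block. That path is stationary and independent of the ticks and of the next switch. The delivered value thus has the stationary law of the block, which gives the rate for $j$.

Finally, consider the event that the estimate is in $C$ and the source is in the block of $C$. Switches end it at rate $\delta\sum_{j\in C}x_j$ and start it at rate at most $\delta z$. All its other starts are deliveries that enter $C$. ∎

### B Proof of Lemma 2

For a cycle-$j$ with threshold $\tau$, let $d_j(\tau)$ be the mean duration, $c_j(\tau)$ the mean cost, and $P_{ji}(\tau)$ the probability that the next synchronization value is $i$. These functions are continuous on the compact set $[0,\infty]$, and $d_j\ge1/\sigma_j$.

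For a blind policy, consider the expected number of cycles-$j$ per unit time with threshold in $d\tau$. Let $\Lambda_j(d\tau)$ be a weak limit point as the horizon grows. Cycle lengths and costs have uniformly bounded second moments, so boundary effects vanish. Hence
$$\sum_j\int P_{ji}\,d\Lambda_j=\Lambda_i([0,\infty])\quad\text{for all }i,\qquad\sum_j\int d_j\,d\Lambda_j=1,$$
and the limiting cost is $\sum_j\int c_j\,d\Lambda_j$.

The measures that satisfy these equations form a compact convex set, so the cost is minimized at an extreme point. One balance equation is redundant. An extreme point therefore has at most as many atoms as there are states.

An atom at $(j,\infty)$ is balanced by itself. If it is present, extremality makes it the only atom, and it describes a policy that keeps $j$ forever. Otherwise, all atoms have finite thresholds. Since $P_{ji}(\tau)>0$ for finite $\tau$ whenever $q_{ji}>0$, irreducibility forces exactly one atom at each state. In both cases, the minimizer describes a deterministic EAT policy. ∎

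### C Proof of Lemma 3

The searches, samples and holds are functions of the source, the reference, the caps and the search lengths. In Appendices C and D, the *past* consists of the first three up to the current time, together with the samples so far. Fix a hub $h$.

**Step 1: one hold.** Consider a hold with value $i$. For a later time $t$ in its spell, let $\Theta(t)$ be the time until the next visit to $i$ or the end of the spell. A *gap* is a maximal interval of the remaining spell in which the source is away from $i$. A gap of length $x$ contributes $x^2/2$ to $\int\Theta(t)\,dt$. This integral therefore bounds the AoII area of the hold within the spell.

Let $\Theta_0(t)<g$ be the time until the reference is in sync or the spell ends. Put $\Theta_1(t)=\Theta(t+\Theta_0(t))$, so that $\Theta\le\Theta_0+\Theta_1$. Given the past, $\Theta_1(t)$ has mean at most $r_i$, and $\Theta(t)$ has mean at most $r_i+g$. By (1), the third moment of $\Theta_1(t)$ is at most $6r_i(r_i+g)^2$.

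The remaining spell has mean length at most $\ell+g$. Also $\mathbb E\int\Theta_0\,dt\le g^2/2+a\le g^2$. Hence
$$\mathbb E\int\Theta\,dt\le f_i+g^2,\qquad\mathbb E\sum_{\rm gaps}\big((x-g)^+\big)^4\le4\,\mathbb E\int\Theta_1^3\,dt\le24v_i^6.$$
Markov's inequality gives
$$\mathbb P(\text{some gap exceeds }g+v_i)\le24v_i^2.\tag{9}$$

A *failure* is either a timeout of this hold before its spell ends, or a sample with $f_i>1$. Define
$$\psi_i=\min(1,f_i)+26v_i^2\,\mathbf 1\{f_i\le1\}.$$
The failure probability is at most $\psi_i$. Since $u_i^2\le2v_i^2+8\eta\xi$, the failure probability plus the expected charge of the hold is at most $\psi_i+O(\eta\xi)$.

For $f_i\le1$, we have
$$v_i^2\le(f_ir_i^2)^{1/3}+(f_ig^2)^{1/3},\qquad(f_ig^2)^{1/3}\le\eta\sqrt{f_i}+g^2/\eta^2\le\eta\sqrt{f_i}+\eta\xi.$$
Always $r_i^2\le f_i$, and for a long hub $r_i\le\eta^2f_i$. Thus
$$v_i^2\le2\sqrt{f_i}+\eta\xi\quad\text{for every hub},\qquad v_i^2\le2\eta\sqrt{f_i}+\eta\xi\quad\text{for a long hub}.\tag{10}$$

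**Step 2: one search.** Start with the reference in sync at $h$, and let $W_0\sim\mathrm{Exp}(\gamma)$ be independent. Put $\lambda_i^0=\mathbb P(W_0<\zeta,\ X(W_0)=i)$. Conditioning on the first cycle gives, for $i\ne h$,
$$\lambda_i^0\le\frac{\gamma\,\mathbb EL_i}D,\qquad\mathbb Ee^{-\gamma\zeta}=\frac{\mathbb E[e^{-\gamma T};\text{terminal}]}D,$$
where $D=\gamma/\sigma_h+1-\mathbb E[e^{-\gamma T};\text{not terminal}]$. Since $T<g$,
$$\max(\omega,\ e^{-\gamma g}\gamma d)\le D\le\omega+\gamma d.$$
It follows that
$$\lambda_i^0\le e^{\gamma g}\min(1,\gamma\ell)\frac{\mathbb EL_i}d,\qquad\frac{e^{-\gamma g}}{1+\gamma\ell}\le\mathbb Ee^{-\gamma\zeta}\le\frac{e^{\gamma g}}{\gamma\ell}.\tag{11}$$
This calculation is valid for any positive rate in place of $\gamma$.

Now take a search that is in progress when the spell starts, or that starts inside the spell. Let $\lambda_i$ be the conditional probability that it gives a sample of value $i$ in this spell.

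If the search starts inside the spell, then within time $g$, and hence before the sample, the reference is in sync or the spell ends. In both cases, at the first time in the spell at which the search is running and the reference is in sync, the remaining search time is $c+\mathrm{Exp}(\gamma)$ for some $c\in[0,g]$. Therefore,
$$\lambda_i\le e^{\gamma g}\lambda_i^0,\qquad\sum_i\lambda_i\le1-\mathbb Ee^{-\gamma\zeta}.\tag{12}$$
In particular, $\lambda_i\le2\,\mathbb EL_i/d$ for $i\ne h$.

Put $y_i=\mathbb EL_i/\sqrt{p_i\omega}$, with $y_i=0$ if $i=h$ or $p_i=0$. Cauchy–Schwarz gives $\sum_iy_i^2\le\sum_i\mathbb EL_i^2/\omega\le2a$. We also have
$$f_i\le\frac{d^2}{p_i\omega}\Big(1+\frac g\ell\Big),\qquad\min(1,\gamma\ell)^2\Big(1+\frac g\ell\Big)\le1+\gamma g.$$
Hence
$$\lambda_i\sqrt{f_i}\le(1+O(\eta))y_i,\qquad\sum_iy_i\le\sqrt{2Na}.\tag{13}$$
The same bound holds for $\lambda_i^0$. By (10), (13) and (7),
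$$\sum_i\lambda_i\psi_i=O(\sqrt{Na}+\eta\xi)=O(\eta).\tag{14}$$

**Step 3: reduction to one search.** Let $V$ be the supremum, over all searches as in Step 2, of the conditional expected charge in the rest of the spell. It is finite, because samples are at least $g$ apart. Another search starts in the spell only after a failure. By Step 1 and (14),
$$V-1\le\sup\chi+O(\eta)(V-1)^++O(\eta\xi),\qquad\chi:=\sum_i\lambda_i(w_i+\psi_i)-1.$$
In particular, $V\le2$.

An inheritance precedes all samples in its spell. Its value has $f_i\le f_0\le\eta^5$, so $\psi_i=O(\eta)$ by (10). From that moment, the expected charge of the spell is at most $2\psi_i+O(\eta\xi)\le1/2$. If a search comes first instead, the expected charge is at most $V$. It thus suffices to prove that every search satisfies
$$\chi\le\sqrt{c_\kappa|K_h|a}+O(\eta\mathcal E_h).\tag{15}$$

**Step 4: searches with a saving.** Suppose that
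$$1-\sum_i\lambda_iw_i\ge\xi/\eta.\tag{16}$$
Then (14) gives
$$\chi\le O(\sqrt{Na})-\xi/\eta+O(\eta\xi)\le O(\eta Na/\xi+\eta\xi),$$
which proves (15).

If $h$ is not long, then (11) and (12) bound the left side of (16) below by $\eta^2/(4\gamma)=\eta^{5/2}\xi^{1/2}/4$. This is at least $\xi/\eta$, because $\xi\le\eta^8$. We may therefore assume that $h$ is long.

**Step 5: removing rare states.** We have $w+f-1\le wf$ for $w,f\in[0,1]$. Together with (10) and (13), this gives
$$\chi\le\sum_{i\ne h}\lambda_iw_i\min(1,f_i)+O(\eta\mathcal E_h).$$
A state $i\ne h$ outside $K_h$ satisfies
$$\lambda_i\le\frac{2y_i\sqrt{p_i\omega}}d\le\frac{2y_i}{\eta\ell}\le2\eta y_i.$$
Such states contribute $O(\eta\mathcal E_h)$ in total. It remains to sum over $K_h$, which we may assume is nonempty.

**Step 6: a second-moment inequality.** For $i\in K_h$, let $m_i$ be the mean time that the source, started at $i$, spends in $i$ before it hits $h$. Then $\mathbb EL_i\le p_im_i$ and $m_i\ge1/\sigma_i$. Put
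$$s_i=\sigma_i/\bar\sigma,\qquad\phi_i=1+s_i-\frac1{m_i\bar\sigma}\ge1.$$
We claim that
$$\omega a\ge(1-10\eta)\sum_{i\in K_h}p_im_i^2\phi_i.\tag{17}$$

Condition on a cycle visiting $i$. Follow the source from its first visit until it hits $h$, ignoring the end of the spell. The number $n$ of visits to $i$ is geometric with mean $m_i\sigma_i$. Let $H_1,\dots,H_n$ be their lengths. Their sum is exponential with mean $m_i$.

For $l<n$, let $x$ be the state entered after visit $l$. Multiply the holding time there by $\sigma_x/\bar\sigma\le1$, and call the result $H_l'$. Given the jump chain, all these variables are independent, with $H_k\sim\mathrm{Exp}(\sigma_i)$ and $H_l'\sim\mathrm{Exp}(\bar\sigma)$. Define
$$Y=\frac12\Big(\sum_kH_k\Big)^2+\sum_{k\le l<n}H_kH_l'.$$
Since $\mathbb E[n(n-1)/2]=m_i\sigma_i(m_i\sigma_i-1)$, we get $\mathbb EY=m_i^2\phi_i$.

Moreover, $Y\le\frac12(\sum H_k+\sum H_l')^2$, and the second sum is stochastically smaller than the first. Hence $\|Y\|_2\le2\sqrt{24}\,m_i^2\le10m_i^2$.

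The cycle is terminal with conditional probability at most $\omega/p_i\le\eta^2$. If it is not terminal, then
$$\int_0^T\mathbf 1\{X(t)=i\}(T-t)\,dt\ge Y,$$
with time measured from the start of the out-of-sync part. By Cauchy–Schwarz, this integral has unconditional mean at least $p_im_i^2(\phi_i-10\eta)$. The integrals over all $i$ sum to $T^2/2$, which proves (17).

**Step 7: the constant $c_\kappa$.** For any $K'\subseteq K_h$, (13), (17) and Cauchy–Schwarz give
$$\sum_{i\in K'}\lambda_iw_i\min(1,f_i)\le(1+O(\eta))\sum_{i\in K'}w_im_i\sqrt{\frac{p_i}\omega}\le(1+O(\eta))\sqrt{a\sum_{i\in K'}\frac{w_i^2}{\phi_i}}.\tag{18}$$

If $\kappa<\eta$, take $K'=K_h$. Then $w_i^2/\phi_i\le1\le(1+O(\eta))c_\kappa$, and (15) follows.

If $\kappa\ge\eta$, take $K'=\{i\in K_h:m_i\bar\sigma\ge1/\eta\}$. On this set,
$$(1-\eta)\frac{w_i^2}{\phi_i}\le\frac{(1+\kappa s_i)^2}{(1+\kappa)^2(1+s_i)}\le c_\kappa.$$
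The last inequality holds because the middle expression is convex in $s_i\in[0,1]$, with endpoint values $(1+\kappa)^{-2}$ and $1/2$. Thus (18) gives the main term of (15).

Each $i\in K_h\setminus K'$ has $\lambda_if_i\le2m_i(\ell+g)\le4\ell/(\eta\bar\sigma)$. If $\ell/\bar\sigma\le32a$, these states contribute $O(Na/\eta)=O(\eta\mathcal E_h)$, and (15) follows.

Otherwise, $\mathbb ET^2<d/(16\bar\sigma)$. Since $K_h\ne\emptyset$, we have $\omega\le\eta^2$. Considering the first holding time after leaving $h$ gives
$$\mathbb P(T\ge1/\bar\sigma)\ge e^{-1}-\eta^2\ge1/4.$$
Thus $1/\bar\sigma\le2\|T\|_2$, and hence $\|T\|_2<d/8$. It follows that $1/\bar\sigma<d/4$ and $1/\sigma_h>7d/8$, so $\sigma_h<2\bar\sigma/7$. It also follows that $\sum_{i\ne h}\lambda_i\le1/4$. Therefore,
$$1-\sum_i\lambda_iw_i\ge\frac34(1-w_h)\ge\frac{15}{28}\cdot\frac\kappa{1+\kappa}\ge\frac\eta4.$$
So (16) holds, and Step 4 completes the proof. ∎

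### D Proof of Lemma 4

Fix $h$ and $h'$ with a common state $i\in K_h\cap K_{h'}$. Both hubs are long. Let $\varpi_x$ be the law of $X(W_0)$ when $X(0)=x$.

A cycle-$h$ that visits $i$, and does not return to $h$ within a further time $g$, is terminal. Starting from $i$, the source therefore hits $h$ within time $g$ with probability at least $1-\eta^2$. It hits $h$ before $W_0$ with probability at least $1-2\eta$. By memorylessness, $\varpi_i$ is within $2\eta$ of $\varpi_h$ in total variation. The same holds for $h'$, so
$$\|\varpi_h-\varpi_{h'}\|_{\rm TV}\le4\eta.$$

Let $G_h=\{j:f_{hj}\le f_0\}$. By (11), (13) and (7),
$$\varpi_h(G_h^c)\le\mathbb Ee^{-\gamma\zeta}+\sum_j\lambda_j^0\sqrt{f_j/f_0}=O(\eta).$$
The same bound holds for $h'$. Hence $\varpi_h(G_h\cap G_{h'})\ge1-O(\eta)$. Applying (11) with rate 1 also shows that, for a long hub,
$$\mathbb P(\zeta\le5)=O(\eta^2).\tag{19}$$

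Consider a spell with hub $h$ that starts at time 0, and condition on the past. Let $\zeta^->\zeta-g$ be the start of the out-of-sync part of its terminal cycle. Let $\mathcal A$ be the event that one of the following happens.

- The spell is inherited before $\zeta^-$.
- Its first sample occurs before $\zeta^-$ and has a value $j\in G_h\cap G_{h'}$, and no gap of $j$ between the sample and $\zeta^-$ exceeds $g+v_{hj}$.

We claim that $\mathbb P(\mathcal A)\ge1-O(\eta)$. By (10), all timeouts are at most 3, so a hold for an earlier spell ends by time 3. If there is no inheritance, a sample follows by time 4, except with probability at most $g+1/\gamma=O(\eta)$. By (19), $\zeta^->4$ except with probability $O(\eta^2)$. By (12), the value of the sample lies outside $G_h\cap G_{h'}$ with probability $O(\eta)$. By (9) and (10), a long gap has probability $O(\eta)$. This proves the claim.

The out-of-sync part of the terminal cycle is independent of the earlier cycles, of its own in-sync time, and of the search lengths. Thus $\mathcal A$ keeps its probability when we condition on the spell ending with a delivery of $h'$.

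In the second case of $\mathcal A$, the policy still holds $j$ at time $\zeta$, with AoII at most $v_{hj}+2g\le u_{hj}-1/\gamma$. The next spell is then inherited if it visits $j$ within time $1/\gamma$. By Markov's inequality and (19), this fails with probability at most
$$\gamma r_{h'j}+O(\eta^2)\le\gamma\eta^2f_0+O(\eta^2)=O(\eta).$$

For each pair of spells counted by $\nu_{\rm o}$, at least one of the two is therefore inherited with conditional probability at least $1/2$. Each spell belongs to at most two such pairs. Hence $\nu_{\rm o}/2\le2\nu_{\rm inh}$. ∎

## References

[1] I. Cosandal, N. Akar, and S. Ulukus. Multi-threshold AoII-optimum sampling policies for CTMC information sources. arXiv:2407.08592, 2024.

[2] A. Maatouk, S. Kriouile, M. Assaad, and A. Ephremides. The age of incorrect information: A new performance metric for status updates. *IEEE/ACM Trans. Networking*, 28(5):2215–2228, 2020.

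[3] I. Cosandal, N. Akar, and S. Ulukus. AoII-optimum sampling of CTMC information sources under sampling rate constraints. In *IEEE ISIT*, 2024. arXiv:2401.18063.

[4] I. Cosandal, S. Ulukus, and N. Akar. Minimizing functions of age of incorrect information for remote estimation. arXiv:2504.10451, 2025.

[5] I. Cosandal, S. Ulukus, and N. Akar. Dual-regime absorbing Markov chain theory in remote estimation: Age-minimizing push policies. arXiv:2606.32010, 2026.

[6] K. Bountrogiannis, A. Ephremides, P. Tsakalides, and G. Tzagkarakis. Minimizing the age of incorrect information of discrete-time Markov sources with hybrid ARQ. arXiv:2603.28369, 2026.

[7] J. Luo and N. Pappas. Exploiting data significance in remote estimation of discrete-state Markov sources. arXiv:2406.18270, 2024.

[8] D. D. Sleator and R. E. Tarjan. Amortized efficiency of list update and paging rules. *Communications of the ACM*, 28(2):202–208, 1985.

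[9] A. R. Karlin, M. S. Manasse, L. Rudolph, and D. D. Sleator. Competitive snoopy caching. *Algorithmica*, 3:79–119, 1988.

[10] E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[11] J. G. Kemeny and J. L. Snell. *Finite Markov Chains*. Van Nostrand, 1960.

[12] P. J. Fitzsimmons and J. Pitman. Kac's moment formula and the Feynman–Kac formula for additive functionals of a Markov process. *Stochastic Processes and their Applications*, 79:117–134, 1999.
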